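\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\jy}{\langle y\rangle}

\begin{document}

\title{Sharp tail and dimension thresholds for the kernel estimator of mixed-pair mutual information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Beknazaryan, Dang and Sang gave a central limit theorem for a kernel estimator of the mutual information between a finite label and a continuous vector. It requires every conditional density to have tail exponent above $7/3$, $6$ or $15$ in dimension $1$, $2$ or $3$. For smooth positive densities with power tails, we show that the condition can be dropped for the heaviest tail. Under a tail separation condition, which is automatic when the heaviest tail is unique, it cannot be weakened for the other tails, and the theorem fails in every dimension above three. This lower bound holds for all radially nonincreasing kernels, even if their shape depends on the sample size and on the continuous observations. We find the exact best rate at which such estimators approach the oracle estimator. Examples show that neither monotonicity nor tail separation can be omitted.

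\section{Introduction}

Let $X\in\{0,\dots,m\}$, $m\ge1$, have probabilities $p_i>0$. Let $Y\in\mathbb{R}^d$ have density $f_i$ given $X=i$, and marginal density $f=\sum_ip_if_i$. The mutual information of this mixed pair is
$$I=H(Y)-\sum_{i=0}^mp_iH(Y|X=i)=\E\log\frac{f_X(Y)}{f(Y)},$$
where $H$ is differential entropy. If the densities were known, an i.i.d.\ sample $(X_k,Y_k)_{k=1}^N$ would give the oracle estimator $\bar I$, for which
\begin{equation}\label{oracle}
\bar I=\frac1N\sum_{k=1}^N\log\frac{f_{X_k}(Y_k)}{f(Y_k)},\qquad \sqrt N(\bar I-I)\to N(0,\sigma^2),\qquad\sigma^2=\operatorname{var}\log\frac{f_X(Y)}{f(Y)}.
\end{equation}

In \cite{BDS}, the authors replace the densities by leave-one-out kernel estimates with bandwidth $h=o(N^{-1/8})$. They state the same limit law when $f_i$ decays like $|y|^{-\alpha_i}$ and every $\alpha_i$ exceeds $7/3$, $6$ or $15$, for $d=1,2,3$ respectively. Their proof treats the $m+2$ entropies one at a time. There are therefore two ways in which the result might be improved. The errors of the entropy estimates might cancel, or a better kernel and bandwidth might reduce them.

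Our goal is to find how much can be gained. Order the exponents as $d<\alpha_0\le\alpha_1\le\dots\le\alpha_m$ and put
\begin{equation}\label{rates}
\gamma=1-\frac d{\alpha_1},\qquad\rho=\frac{4\gamma}{4+d\gamma},\qquad\varepsilon(h)=h^4+(Nh^d)^{-\gamma}.
\end{equation}
For the smooth densities of Definition \ref{regular} and a suitable Student kernel, Theorem \ref{upper} shows that the estimator is within $O_P(\varepsilon(h))$ of $\bar I$. Thus the error caused by the heaviest tail cancels. Under the separation condition of Definition \ref{separated}, Theorem \ref{lower} shows that with any radially nonincreasing kernel the estimator falls below $\bar I$ by at least a constant times $N^{-\rho}$, which is the order of $\min_h\varepsilon(h)$. The kernel may be singular, may mix many bandwidths, and may be built from $Y_1,\dots,Y_N$. The labels may be used to choose among $N^{1/5}$ such kernels. Since $\rho>1/2$ exactly when $d\le3$ and $\alpha_1>d(8-d)/(4-d)$, the numbers $7/3$, $6$ and $15$ are the sharp thresholds for the \emph{second} heaviest tail.

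In the literature, kernel entropy estimation for one density and a fixed kernel was analysed by Joe \cite{Joe} and by Hall and Morton \cite{HM}. Hall \cite{Hall} studied the associated Kullback--Leibler loss. The form of the two terms in $\varepsilon(h)$, and with it the three numbers, goes back to \cite{Hall,HM}. Those expansions do not cover kernels of changing shape, and they do not determine the size of a difference of entropy errors. Gao, Kannan, Oh and Viswanath \cite{Gao} proved consistency of a nearest-neighbor estimator for mixed data. Limit theorems in higher dimensions are available for bias-corrected combinations of estimators; see Moon, Sricharan and Hero \cite{MSH} and Berrett and Samworth \cite{BS}. Our lower bound concerns the estimator of \cite{BDS} and does not apply to those methods. It is not a minimax bound: it holds at each distribution satisfying the assumptions.

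The proofs borrow the Hellinger midpoint device of likelihood theory \cite{vdG} and a geometric lemma of Stone \cite{Stone}. The $h^4$ part of the lower bound is a sample version of the saturation of positive linear operators \cite{Kor}.

\section{Main results}

Write $\jy=(1+|y|^2)^{1/2}$, $g_i=p_if_i$ and $\eta_i=g_i/f$. Positive constants $c,C$ may depend on the distribution and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and we take $N$ large.

\begin{definition}[Regular pair]\label{regular}
The pair $(X,Y)$ is regular, with exponents $d<\alpha_0\le\dots\le\alpha_m$, if each $f_i$ is twice continuously differentiable and
$$f_i(y)\asymp\jy^{-\alpha_i},\qquad|\nabla f_i(y)|+|\nabla^2f_i(y)|\le Cf_i(y),\qquad y\in\mathbb{R}^d.$$
\end{definition}

All pairs below are regular, and we write $\alpha=\alpha_1$. Then $f\asymp\jy^{-\alpha_0}$, $\eta_0\ge c$ and $\eta_1\asymp\jy^{\alpha_0-\alpha}$.

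\begin{definition}[Separated tails]\label{separated}
A regular pair has separated tails if $\eta_1$ is not constant and $\eta_1(y)\to\eta_*:=\inf\eta_1$ as $|y|\to\infty$.
\end{definition}

This always holds when $\alpha_0<\alpha_1$. Section 3 gives examples with $\alpha_0=\alpha_1$. The two terms of $\varepsilon(h)$ are equal at $h_*=N^{-\rho/4}$. Hence $\varepsilon(h)\ge N^{-\rho}$ and $\varepsilon(h_*)=2N^{-\rho}$. Note also that $\rho<4/5$.

We absorb the bandwidth into the kernel. For a function $W:(0,\infty)\to[0,\infty)$, let
$$T_{ki}=\sum_{j\ne k}\I(X_j=i)W(|Y_k-Y_j|),\qquad D_k=\sum_iT_{ki},\qquad\hat p_i=\frac1N\sum_k\I(X_k=i),$$
and
$$\hat I_W=\frac1N\sum_{k=1}^N\log\frac{T_{kX_k}/(N\hat p_{X_k}-1)}{D_k/(N-1)}.$$
We set $\hat I_W=-\infty$ if some $T_{kX_k}$ is zero. For $W(t)=K(t/h)$ this is the estimator of \cite{BDS} with the radial kernel $K(|\cdot|)$. Multiplying $W$ by a constant has no effect. We call $W$ \emph{monotone} if it is nonincreasing and left continuous.

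Put $w_{kk}=0$ and $w_{kj}=W(|Y_k-Y_j|)/D_k$ for $j\ne k$, with $w_{kj}=1/(N-1)$ if $D_k=0$. Let $\eta_{ki}=\eta_i(Y_k)$ and $\hat\eta_{ki}=\sum_jw_{kj}\I(X_j=i)$. When $\hat I_W$ is finite,
\begin{equation}\label{identity}
N(\bar I-\hat I_W)=\Delta+\sum_iN\hat p_i\log\frac{N\hat p_i-1}{(N-1)p_i},\qquad\Delta=\sum_k\log\frac{\eta_{kX_k}}{\hat\eta_{kX_k}}.
\end{equation}
The sum over $i$ does not involve $W$. It equals $N\sum_i\hat p_i\log(\hat p_i/p_i)+O(1)$ and is therefore $O_P(1)$.

The next three lemmas control $\Delta$. In them $W$ may depend on $Y_1,\dots,Y_N$, and $\E^*$, $\Pb^*$ are conditional on these variables. Define
$$q_{ki}=\frac{\eta_{ki}+\hat\eta_{ki}}2,\quad a_{ki}=\sqrt{q_{ki}}-\sqrt{\eta_{ki}},\quad e_{ki}=\E^*a_{ki}^2,\quad\bar\eta_{ki}=\sum_jw_{kj}\eta_{ji},\quad S=\sum_k\sum_{i\ge1}e_{ki}.$$

\begin{lemma}\label{local}
For all $k$ and $i$,
$$\frac{(\bar\eta_{ki}-\eta_{ki})^2}{\bar\eta_{ki}+\eta_{ki}}+\sum_j\eta_{ji}(1-\eta_{ji})\frac{w_{kj}^2}{\eta_{ki}+w_{kj}}\le Ce_{ki}.$$
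\end{lemma}

\begin{proof}
Drop the index $i$ and put $\xi_j=\I(X_j=i)$. Jensen's inequality for the convex function $x\mapsto(\sqrt x-\sqrt{\eta_k})^2$ bounds the first term by $12e_k$. If $\bar\eta_k\ge2\eta_k$, the sum over $j$ is at most $\bar\eta_k$, which is at most six times the first term.

Let $q_k^{j}$ be the value of $q_k$ with $\xi_j$ set to $1$. Let $\delta_{kj}$ be the increase in $\sqrt{q_k}$ when $\xi_j$ changes from $0$ to $1$. In all cases,
\begin{equation}\label{incr}
\frac{w_{kj}}{4(q_k^j)^{1/2}}\le\delta_{kj}\le\frac{w_{kj}}{2(q_k^j)^{1/2}},\qquad\delta_{kj}^2\le\frac{w_{kj}^2}{2(\eta_k+w_{kj})}\le\frac{w_{kj}}2.
\end{equation}
If $\bar\eta_k<2\eta_k$, then $\E^*q_k^j\le(3\eta_k+w_{kj})/2$, so Jensen's inequality gives $(\E^*\delta_{kj})^2\ge w_{kj}^2/\{24(\eta_k+w_{kj})\}$. The variables $\xi_j-\eta_j$ are orthogonal, so Bessel's inequality gives
$$e_k\ge\operatorname{var}^*\sqrt{q_k}\ge\sum_j\eta_j(1-\eta_j)(\E^*\delta_{kj})^2.$$
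This bounds the sum in the remaining case.
\end{proof}

\begin{lemma}\label{conc}
Let $v_k=1-(q_{kX_k}/\eta_{kX_k})^{1/2}$ and $V=\sum_kv_k$. Then $\log(\eta_{kX_k}/\hat\eta_{kX_k})\ge4v_k$ and $\E^*|V|\le C(1+S)$. Moreover, with $\Gamma=\max_j\sum_kw_{kj}\ge1$,
$$\Pb^*(\Delta<S/2)\le C\Gamma/S.$$
\end{lemma}

\begin{proof}
The first claim follows from $q_{ki}^2\ge\eta_{ki}\hat\eta_{ki}$ and $-\log x\ge1-x$.

Let $\E_k$ denote conditional integration over $X_k$ alone. Since $q_{ki}$ does not involve $X_k$, we have $2\E_kv_k=\E_kv_k^2=\sum_ia_{ki}^2$. Thus
$$V=\frac12\sum_{i=0}^mF_i+\sum_k\zeta_k,\qquad F_i=\sum_ka_{ki}^2,\qquad\zeta_k=(1-\E_k)v_k.$$
Because $\eta_{k0}\ge c$ and $\sum_i(q_{ki}-\eta_{ki})=0$, we have $a_{k0}^2\le C\sum_{i\ge1}a_{ki}^2$. Hence $\sum_{k,i}e_{ki}\le CS$.

The $\E_k$ are commuting orthogonal projections and $\E_k\zeta_k=0$. So, for $j\ne k$,
$$\E^*\zeta_k\zeta_j=\E^*[(1-\E_j)\zeta_k\cdot(1-\E_k)\zeta_j].$$
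By (\ref{incr}),
$$\E^*[(1-\E_j)\zeta_k]^2\le\E^*[(1-\E_j)v_k]^2\le\sum_i\eta_{ji}(1-\eta_{ji})\frac{w_{kj}^2}{\eta_{ki}+w_{kj}}.$$
Lemma \ref{local} now gives $\E^*(\sum_k\zeta_k)^2\le CS$. The bound on $\E^*|V|$ follows.

Fix $i\ge1$ and use the notation of the preceding proof. Setting $\xi_j$ to zero decreases $F_i$ by $\xi_j\sum_k\delta_{kj}(2a_k-\delta_{kj})$. By (\ref{incr}), the Cauchy--Schwarz inequality and $\sum_j\xi_jw_{kj}\le2q_k$,
$$\sum_j\xi_j\Big(\sum_k\delta_{kj}a_k\Big)^2\le\frac\Gamma4\sum_{j,k}\xi_jw_{kj}\frac{a_k^2}{q_k}\le\frac\Gamma2F_i.$$
Since $1-\eta_{ji}\ge\eta_{j0}\ge c$, (\ref{incr}) and Lemma \ref{local} also give
$$\E^*\sum_j\xi_j\Big(\sum_k\delta_{kj}^2\Big)^2\le\Gamma\sum_{j,k}\eta_j\frac{w_{kj}^2}{\eta_k+w_{kj}}\le C\Gamma S.$$
The Efron--Stein inequality yields $\operatorname{var}^*F_i\le C\Gamma S$. By Chebyshev's inequality, $\sum_{i\ge1}F_i\ge S/2$ and $|\sum_k\zeta_k|\le S/8$ outside an event of conditional probability at most $C\Gamma/S$. When both hold, $\Delta\ge4V\ge S/2$.
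\end{proof}

\begin{lemma}\label{reduce}
Let $\mathcal E_k$ be an event not involving $X_k$ on which $T_{ki}>0$ for every $i$, and suppose that $\sum_k\Pb(\mathcal E_k^c)\to0$. Put
$$J_k=\sum_i\eta_{ki}\log\frac{\eta_{ki}}{\hat\eta_{ki}},\qquad\mathcal J=\frac1N\sum_k\E[J_k;\mathcal E_k].$$
Then $\hat I_W-\bar I=O_P(\mathcal J+1/N)$.
\end{lemma}

\begin{proof}
Integrating the first claim of Lemma \ref{conc} over $X_k$ gives $J_k\ge4\E_kv_k=2\sum_ia_{ki}^2$. Also $\sum_ia_{ki}^2\le2$. Hence $\E S\le N\mathcal J+o(1)$ and $V=O_P(1+N\mathcal J)$. The variable $\sum_k\I(\mathcal E_k)\{\log(\eta_{kX_k}/\hat\eta_{kX_k})-4v_k\}$ is nonnegative and has mean at most $N\mathcal J$. It equals $\Delta-4V$ with probability tending to one. Now apply (\ref{identity}).
\end{proof}

We first show that the heaviest tail plays no role in the rate.

\begin{theorem}\label{upper}
Let $(X,Y)$ be regular, and let $W(t)=(h^2+t^2)^{-\beta/2}$ be a Student kernel with fixed $\beta>\max(5d,\alpha_m+d+2)$. If $h\to0$ and $Nh^d\to\infty$, then
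$$\hat I_W-\bar I=O_P(\varepsilon(h)).$$
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\beta$. Let $\mathcal E_{ki}$ be the event that $X_j=i$ and $|Y_j|\le1$ for some $j\ne k$. We apply Lemma \ref{reduce} with $\mathcal E_k=\bigcap_i\mathcal E_{ki}$, whose complement has probability at most $Ce^{-cN}$. Condition on $Y_k=y$, drop the index $k$, and write $\E'$ for the expectation restricted to $\mathcal E$. Put $c_h=\int W(|u|)du\asymp h^{d-\beta}$ and
$$Z_i=\frac{T_i}{(N-1)c_hg_i(y)},\qquad\lambda_i=Nh^d\jy^{-\alpha_i},$$
$$s_i=\max\{h,(\jy^{\alpha_i}/N)^{1/d}\},\qquad\tau_i=N\jy^{-\alpha_i}s_i^{d-\beta}=\max(\lambda_i,1)s_i^{-\beta}.$$

We begin with the negative moment bound
\begin{equation}\label{neg}
\E[(\tau_i/T_i)^2;\mathcal E_i]\le C.
\end{equation}
Let $r$ be the distance from $y$ to the nearest other observation of class $i$. On $\mathcal E_i$ we have $r\le2\jy$, and $g_i\ge c\jy^{-\alpha_i}$ within that distance of $y$. Hence $\Pb(r>xs_i,\mathcal E_i)\le e^{-cx^d}$ for all $x>0$. Also $T_i\ge W(r)$, so
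$$\tau_i/T_i\le C\max(\lambda_i,1)(1+r/s_i)^\beta.$$
This proves (\ref{neg}) if $\lambda_i\le1$. If $\lambda_i>1$, then outside an event of probability $e^{-c\lambda_i}$ there are at least $c\lambda_i$ observations of class $i$ within $h$ of $y$, and so $\tau_i/T_i\le C$. The exceptional event contributes at most $C\lambda_i^2e^{-c\lambda_i}$ by the Cauchy--Schwarz inequality. This proves (\ref{neg}). The same proof works with one further observation removed.

Taylor's formula, the symmetry of the kernel and the bound $f_i(y+u)\le C\langle u\rangle^{\alpha_i}f_i(y)$ give $|\E Z_i-1|\le Ch^2$. Here we use $\beta>\alpha_m+d+2$. The independent summands of $Z_i$ lie in $[0,C/\lambda_i]$, so $\E(Z_i-\E Z_i)^4\le C\lambda_i^{-2}$ when $\lambda_i\ge1$. Let $\psi(x)=x-1-\log x$, and note that $Z_i\asymp(T_i/\tau_i)\min(\lambda_i,1)^{(\beta-d)/d}$. For $\lambda_i\ge1$ we use $\psi(x)\le(x-1)^2/x$ and the Cauchy--Schwarz inequality. For $\lambda_i<1$ we use $\psi(x)\le x+\log_+(1/x)$. In both cases (\ref{neg}) gives
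\begin{equation}\label{psi}
\E'\psi(Z_i)\le C\{h^4+\log(1+1/\lambda_i)\}.
\end{equation}

With $\bar Z=\sum_i\eta_iZ_i$ we have $\eta_i/\hat\eta_i=\bar Z/Z_i$. Put $T_+=\sum_{i\ge1}T_i$. Using $\log\bar Z\le\bar Z-1$ and $\eta_0\le1$, we get two bounds:
\begin{equation}\label{two}
fJ\le\sum_{i\ge0}g_i\psi(Z_i),\qquad fJ\le g_0\log\Big(1+\frac{T_+}{T_0}\Big)+\sum_{i\ge1}g_i\{\bar Z+\psi(Z_i)\}.
\end{equation}
Define $R$ and $R'$ by $R^\alpha=Nh^d$ and $(R')^{\alpha_0-d}=N^{4/5}$. To bound $\mathcal J=\int f\,\E'J\,dy$, we use the second inequality on $\{R<|y|\le R'\}$ and the first elsewhere.

The function $x\log(1+1/x)$ is increasing and at most $1$. For $i\ge1$ we have $\lambda_i\le(R/|y|)^\alpha$, so
$$\int g_i\log(1+1/\lambda_i)+\int_{|y|>R}g_i\le CR^{d-\alpha}.$$
The integral of $g_0\log(1+1/\lambda_0)$ is at most $CR^{d-\alpha}$ over $|y|\le R$, and at most $CN^{-4/5}\log N$ over $|y|>R'$. In view of (\ref{psi}), only the term $g_0\log(1+T_+/T_0)$ in (\ref{two}) remains.

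By concavity,
$$\log\Big(1+\frac{T_+}{T_0}\Big)\le\Big(1+\frac{\tau_0}{T_0}\Big)\sum_{j\ne k}\I(X_j\ge1)\log\Big(1+\frac{W(|y-Y_j|)}{\tau_0}\Big).$$
An observation with $X_j\ge1$ contributes to neither $T_0$ nor $\mathcal E_0$. So (\ref{neg}), with that observation removed, gives
$$\E'\log\Big(1+\frac{T_+}{T_0}\Big)\le CN\int\langle y-u\rangle^{-\alpha}\log\Big(1+\frac{W(|u|)}{\tau_0}\Big)du.$$
We have $\int\log(1+W(|u|)/\tau_0)du\le C\jy^{\alpha_0}/N$. Indeed, this integral is at most $c_h/\tau_0$ if $s_0=h$, and at most $\int\log(1+(s_0/|u|)^\beta)du=Cs_0^d$ otherwise. Splitting at $|u|=|y|/2$, we obtain for $|y|>R$
$$g_0\E'\log\Big(1+\frac{T_+}{T_0}\Big)\le C|y|^{-\alpha}+C|y|^{-\beta}s_0^{\beta-d}\le C|y|^{-\alpha}+C|y|^{-d}\Big(\frac{|y|^{\alpha_0-d}}N\Big)^{(\beta-d)/d}.$$
Since $\beta>5d$, the integral over $R<|y|\le R'$ is at most $C(R^{d-\alpha}+N^{-4/5})$. Finally, $R^{d-\alpha}=(Nh^d)^{-\gamma}$ and $N^{-4/5}\log N=o(N^{-\rho})$. Hence $\mathcal J\le C\varepsilon(h)$.
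\end{proof}

Our main result is that no monotone kernel does better.

\begin{theorem}\label{lower}
Let $(X,Y)$ be regular with separated tails. There is $c>0$ with the following property. If $\mathcal W_N$ is a list of at most $N^{1/5}$ monotone kernels, depending measurably on $Y_1,\dots,Y_N$, then
$$\Pb\big(\hat I_W\le\bar I-cN^{-\rho}\ \text{ for all }W\in\mathcal W_N\big)\to1.$$
Furthermore, let $W(t)=K(t/h)$, where $K$ is fixed and monotone with $0<\int K(|u|)du<\infty$, $h\to0$ and $Nh^d\to\infty$. Then $\Pb(\hat I_W\le\bar I-c_K\varepsilon(h))\to1$ for some $c_K>0$.
\end{theorem}

\begin{proof}
We attach an effective bandwidth $h_W$ to each monotone kernel. We then show that, on one event $\mathcal G$ determined by $Y_1,\dots,Y_N$ with $\Pb(\mathcal G)\to1$,
\begin{equation}\label{goal}
S\ge cN\varepsilon(h_W)\quad\text{for every monotone $W$ with all }D_k>0.
\end{equation}
Kernels with some $D_k=0$ have $\hat I_W=-\infty$ and can be ignored. No constant in Steps 1--4 depends on $W$. Only class $1$ is used there, so we write $\eta_k,\bar\eta_k,e_k$ for $\eta_{k1},\bar\eta_{k1},e_{k1}$. Put $\mathcal L=N^{-1}\sum_ke_k\le S/N$.

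\medskip\noindent\emph{Step 1. The effective bandwidth.}
Write $W(t)=\nu([t,\infty])$ for a measure $\nu$ on $(0,\infty]$. Let $n_k(t)$ be the number of $j\ne k$ with $|Y_j-Y_k|\le t$, so that $D_k=\int n_k\,d\nu$. Put
$$R_l=2^l,\qquad t_l=(\Lambda R_l^\alpha/N)^{1/d},\qquad l\ge0,$$
where the constant $\Lambda\ge1$ is chosen in Step 4. Let $\mu$ be the finite measure $\min(t,1)^d\nu(dt)$ on $(t_0,\infty]$. Define $h_W$ as the minimum of $1$ and the smallest median of $\mu$. If $\mu=0$, put $h_W=t_0$. Otherwise rescale $W$ so that $\mu$ has mass one.

Let $\pi_k(t)=D_k^{-1}\int_{(0,t]}n_k\,d\nu$. The observations within distance $t$ of $Y_k$ have total weight at least $\pi_k(t)$. If $t\le1$, each of them satisfies $\eta_j(1-\eta_j)\ge c\eta_k$. Lemma \ref{local} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{near}
\eta_k\pi_k(t)^2\le C\{1+\eta_kn_k(t)\}e_k,\qquad t\le1.
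\end{equation}

\medskip\noindent\emph{Step 2. The event $\mathcal G$.}
Fix $\kappa\in(\eta_*,\sup\eta_1)$. The open set $O=\{\eta_1>\kappa\}$ is nonempty and bounded, and $\eta_1=\kappa$ on its boundary. It therefore contains a ball $B$ on which the derivative of $\eta_1$ in some unit direction $z$ is at least $c$.

Let $L_*$ be the least $l$ with $t_l\ge h_*$. Put $A_l=\{k:R_l\le|Y_k|<2R_l\}$ and $N_l=NR_l^{d-\alpha_0}$. For $l\le L_*$ we have $t_l\le1/2$ and $N_l\ge NR_l^{d-\alpha}\ge cN^{1-\rho}$. The event $\mathcal G$ consists of the following statements.
\begin{itemize}
\item[(G1)] For $l\le L_*$, $|A_l|$ is within a factor $2$ of its mean, so that $|A_l|\asymp N_l$. Also
$$\Big(|A_l|^{-1}\sum_{k\in A_l}n_k(t)^3\Big)^{1/3}\le CNt^dR_l^{-\alpha_0},\qquad t_l\le t\le R_l/2.$$
\item[(G2)] $\big(N^{-1}\sum_{k:Y_k\in O}n_k(t)^3\big)^{1/3}\le CN\min(t,1)^d$ for all $t\ge t_0$.
\item[(G3)] Every ball of radius $t\ge h_*/\log N$ inside $B$ contains at least $cNt^d$ observations.
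\end{itemize}
The Chernoff bound gives the claim about $|A_l|$. Applied to a grid of cubes of side $ch_*/\log N$, it also gives (G3).

For the moment bound in (G1), choose $t'\in[t,2t]$ of the form $2^jt_l$. Cut $\{R_l/2\le|y|\le3R_l\}$ into at most $C(R_l/t')^d$ cells $Q$ by a grid of side $t'$. The cell counts $n(Q)$ have means at most $C\lambda$, where $\lambda=N(t')^dR_l^{-\alpha_0}\ge1$, and
$$\sum_{k\in A_l}n_k(t)^3\le C\sum_Qn(Q)^4.$$
Each $n(Q)^4$ has mean at most $C\lambda^4$ and variance at most $C\lambda^7$. Increasing functions of distinct multinomial counts have nonpositive covariance \cite{JP}. So $\sum_Qn(Q)^4\le CN_l\lambda^3$ except with probability $C/N_l$. There are only $O(\log^2N)$ pairs $(l,j)$. For $t\le1$, (G2) follows in the same way from a grid on the unit neighborhood of $O$, and for $t>1$ it is trivial. Thus $\Pb(\mathcal G)\to1$. Steps 3 and 4 are deterministic arguments on $\mathcal G$.

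\medskip\noindent\emph{Step 3. The case $h_W\ge h_*$.}
Let $W'_{kj}=\nu([|Y_k-Y_j|,\infty]\cap(t_0,\infty])$ for $j\ne k$. Put $D_k'=\sum_{j\ne k}W'_{kj}$ and $\phi_k=(\eta_k-\kappa)_+$. By symmetry,
$$\mathcal D:=\sum_k\phi_k\sum_{j\ne k}W'_{kj}(\eta_k-\eta_j)=\frac12\int_{(t_0,\infty]}\ \sum_{|Y_k-Y_j|\le t}(\phi_k-\phi_j)(\eta_k-\eta_j)\,\nu(dt).$$
All terms on the right are nonnegative. Let $t$ lie between $h_*$ and a small constant. Consider the at least $cN$ points $Y_k$ in the ball concentric with $B$ of half its radius. For each of them, a ball of radius $ct$ about $Y_k+tz/2$ lies in $B$ and within distance $t$ of $Y_k$, and on it the function $\eta_1$ exceeds its value at $Y_k$ by at least $ct$. By (G3) the inner sum is at least $cN^2t^{d+2}$. As the sum increases with $t$, it is at least $cN^2\min(t,1)^{d+2}$ for all $t\ge h_*$. Since $\mu([h_W,\infty])\ge1/2$, we get $\mathcal D\ge cN^2h_W^2$.

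On the other hand, the average of the $\eta_j$ with weights $W'_{kj}/D'_k$ differs from $\bar\eta_k$ by at most $\pi_k(t_0)$. For $Y_k\in O$, Lemma \ref{local} and (\ref{near}) therefore give
$$\Big|\sum_{j\ne k}W'_{kj}(\eta_k-\eta_j)\Big|\le D_k'\{|\bar\eta_k-\eta_k|+\pi_k(t_0)\}\le CD_k'\{1+n_k(t_0)\}^{1/2}e_k^{1/2}.$$
By (G2) and Minkowski's inequality, $(N^{-1}\sum_{Y_k\in O}(D_k')^3)^{1/3}\le CN$. H\"older's inequality with exponents $3,6,2$, and (G2) at $t_0$, now give $\mathcal D\le CN^2\mathcal L^{1/2}$. Hence $\mathcal L\ge ch_W^4$, which proves (\ref{goal}) in this case.

\medskip\noindent\emph{Step 4. The case $h_W<h_*$.}
Let $L\le L_*$ be the least $l$ with $t_l\ge h_W$. Then $R_L^{d-\alpha}\asymp(Nh_W^d)^{-\gamma}\asymp\varepsilon(h_W)$. We suppose that $\mathcal L\le\theta R_L^{d-\alpha}$ and derive a contradiction for a small constant $\theta$. Put $\theta_l=\theta\,2^{-(L-l)(\alpha-d)}$. We claim that for each $l\le L$ there is $k=k(l)\in A_l$ such that
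\begin{itemize}
\item[(a)] $e_k\le C\theta_l\eta_k$;
\item[(b)] $\eta_kn_k(t_l)\le C$;
\item[(c)] $\int_{(t_l,R_l/2]}n_k\,d\nu\le CNR_l^{-\alpha_0}G_l$, where $G_l=\int_{(t_0,R_l/2]}t^d\,\nu(dt)$;
\item[(d)] $n_k(t_{l-1})\ge cNt_l^dR_l^{-\alpha_0}$, if $l\ge1$.
\end{itemize}
On $A_l$ we have $\eta_k\asymp R_l^{\alpha_0-\alpha}$. By (G1) and the assumption on $\mathcal L$, each of (a)--(c) holds on average over $A_l$. After increasing $C$, each fails for at most one eighth of the indices.

For (d), cover the annulus by $C(R_l/t_l)^d$ cubes of diameter $t_{l-1}$. The average number $a$ of indices of $A_l$ per cube satisfies $a\ge c_0Nt_l^dR_l^{-\alpha_0}\ge c_0\Lambda$, with $c_0$ independent of $\Lambda$. Fix $\Lambda\ge4/c_0$. At least half of the indices lie in cubes holding at least $a/2$ of them, and for these $n_k(t_{l-1})\ge a/2-1\ge a/4$. This proves the claim.

From (a), (b) and (\ref{near}), for small $\theta$,
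\begin{equation}\label{pi}
\pi_k(t_l)\le C\theta_l^{1/2}\le1/2.
\end{equation}
In particular $\mu\ne0$, so $\mu$ has mass one. By (\ref{pi}) and (c),
\begin{equation}\label{D}
D_k\le CN\{R_l^{-\alpha_0}G_l+W(R_l/2)\}.
\end{equation}

Next we show that the kernel must decay at least as fast as $f_1$ up to distance $R_L$. Let $M=\sup_{1/2\le t\le R_L}t^\alpha W(t)$. It is finite, and $W(1/2)\le2^d$. Take $u\ge1$ so large that $B\subset\{|y|\le u\}$. Splitting the range $t>u$ into dyadic intervals gives
\begin{equation}\label{G}
G_l\le u^d+CMu^{d-\alpha},\qquad l\le L.
\end{equation}
Suppose that $u\le R_l\le R_L$, and let $k=k(l)$. The at least $cN$ observations in $B$ are within $3R_l$ of $Y_k$ and have $\eta_j>\kappa$. All other observations have $\eta_j\ge\eta_*$. Hence
$$cNW(3R_l)\le D_k(\bar\eta_k-\eta_*).$$
By (a) and Lemma \ref{local}, $\bar\eta_k\le(1+C\theta^{1/2})\eta_k$. With $\omega(u)=\sup_{|y|\ge u}\eta_1(y)-\eta_*$, it follows that
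$$\bar\eta_k-\eta_*\le C\min\{R_l^{\alpha_0-\alpha},\ \omega(u)+\theta^{1/2}\}.$$
Use the first of these bounds on the first term of (\ref{D}), and the second on the second. Together with (\ref{G}), this gives
$$R_l^\alpha W(3R_l)\le Cu^d+CM\{u^{d-\alpha}+\omega(u)+\theta^{1/2}\}.$$
Every $t\in[6u,R_L]$ lies in $[3R_l,6R_l)$ for such an $l$. For $1/2\le t\le6u$ we have $t^\alpha W(t)\le Cu^\alpha$. Therefore
$$M\le Cu^\alpha+CM\{u^{d-\alpha}+\omega(u)+\theta^{1/2}\},$$
where $C$ depends on neither $u$ nor $\theta$. Since the tails are separated, $\omega(u)\to0$. Fixing $u$ large, we obtain $M\le C$ for all small $\theta$.

Now (\ref{D}) and (\ref{G}) give $D_k\le CNR_l^{-\alpha_0}$ for every $l\le L$. By (d),
$$\pi_k(t_l)\ge D_k^{-1}n_k(t_{l-1})\,\nu((t_{l-1},t_l])\ge c\,\mu((t_{l-1},t_l]),\qquad1\le l\le L.$$
Summing over $l$ and using (\ref{pi}), we find
$$1/2\le\mu((t_0,t_L])\le C\sum_{l\le L}\theta_l^{1/2}\le C\theta^{1/2}.$$
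This is false for small $\theta$, so (\ref{goal}) is proved.

\medskip\noindent\emph{Step 5. Conclusion.}
The pairwise distances are almost surely distinct. By Stone's lemma \cite{Stone}, a given point is then among the $r$ nearest neighbors of at most $C_dr$ other points, with $C_d$ depending only on $d$. If $Y_j$ is the $r$th nearest neighbor of $Y_k$, monotonicity gives $w_{kj}\le1/r$. Grouping the ranks dyadically, we get $\Gamma\le C\log N$.

By Lemma \ref{conc} and (\ref{goal}), on $\mathcal G$ each kernel satisfies $\Delta\ge cN\varepsilon(h_W)\ge cN^{1-\rho}$ except with conditional probability $CN^{\rho-1}\log N$. Since $\rho<4/5$, a union bound over $\mathcal W_N$ and (\ref{identity}) prove the first assertion.

For the second, let $\nu_K$ be the measure associated with $K$. After the substitution $t=hx$, the measure $h^{-d}\mu$ becomes $\min(x,1/h)^d\,\I(x>t_0/h)\,\nu_K(dx)$. This converges in total variation to $x^d\nu_K(dx)$, which is a finite nonzero measure on $(0,\infty)$. Hence $h_W\asymp h$, with constants depending on $K$.
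\end{proof}

\begin{corollary}\label{iff}
Let $(X,Y)$ be regular with separated tails, and consider the statement
\begin{equation}\label{clt}
\sqrt N(\hat I_W-I)\to N(0,\sigma^2).
\end{equation}
\begin{itemize}
\item[(i)] Allow $W$ to be selected in any way from a list as in Theorem \ref{lower}. Some such choice satisfies (\ref{clt}) if and only if
$$d=1,\ \alpha_1>7/3;\qquad\text{or}\qquad d=2,\ \alpha_1>6;\qquad\text{or}\qquad d=3,\ \alpha_1>15.$$
If $d\ge4$, or if $\alpha_1$ is strictly below the threshold, then $\sqrt N(\hat I_W-I)\to-\infty$ in probability for every such choice.
\item[(ii)] For the kernel of Theorem \ref{upper}, with $h\to0$ and $Nh^d\to\infty$, (\ref{clt}) holds if and only if
$$hN^{1/8}\to0\quad\text{and}\quad hN^{\chi}\to\infty,\qquad\text{where }\chi=\frac{\alpha_1-2d}{2d(\alpha_1-d)}.$$
These two conditions are also necessary for every fixed kernel $K$ as in Theorem \ref{lower}.
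\end{itemize}
\end{corollary}

\begin{proof}
We have $\sigma^2<\infty$ because $x\log^2x$ is bounded on $(0,1]$, and $\sigma^2>0$ because $\eta_1$ is not constant. The condition in (i) says that $\rho>1/2$. The conditions in (ii) say that $\sqrt N\varepsilon(h)\to0$. Sufficiency follows from (\ref{oracle}) and Theorem \ref{upper}, with $h=h_*$ in (i).

If the conditions fail, Theorem \ref{lower} gives $\sqrt N(\hat I_W-\bar I)\le-c$ with probability tending to one along a subsequence. By (\ref{oracle}), $\limsup\Pb(\hat I_W<I)>1/2$, which contradicts (\ref{clt}). In the last case of (i) we have $\rho<1/2$, and Theorem \ref{lower} gives the divergence.
\end{proof}

\section{Study of examples}

In this section $m=1$. A Student density with $n$ degrees of freedom in $\mathbb{R}^d$ satisfies Definition \ref{regular} with exponent $n+d$. Two Student densities with different degrees of freedom have separated tails. So do two with the same degrees of freedom and center whose shape matrices are different multiples of each other. Indeed, if the narrower one is labelled $1$, then $\eta_1$ decreases to its infimum along rays from the center.

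Table \ref{tab} evaluates our formulas in six cases, the first four of which are simulated in \cite{BDS}. As there, $t(n,\mu,s)$ is the univariate Student law with location $\mu$ and scale $s$, and $t_n(0,\Sigma)$ is the bivariate one.

\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline\hline
mixture&$d$&$(\alpha_0,\alpha_1)$&$\rho$&bandwidths giving (\ref{clt})\\ \hline
$t(3,0,1)$, $t(12,0,1)$&1&$(4,13)$&$3/4$&$N^{-11/24}\ll h\ll N^{-1/8}$\\
$t(3,0,3)$, $t(3,0,1)$&1&$(4,4)$&$12/19$&$N^{-1/3}\ll h\ll N^{-1/8}$\\
$t_5(0,\mathrm{Id})$, $t_{25}(0,\mathrm{Id})$&2&$(7,27)$&$50/79$&$N^{-23/100}\ll h\ll N^{-1/8}$\\
$t_5(0,3\,\mathrm{Id})$, $t_5(0,\mathrm{Id})$&2&$(7,7)$&$10/19$&$N^{-3/20}\ll h\ll N^{-1/8}$\\
$t(1,0,1)$, $t(3,0,1)$&1&$(2,4)$&$12/19$&$N^{-1/3}\ll h\ll N^{-1/8}$\\
$t(1,0,3)$, $t(1,0,1)$&1&$(2,2)$&$4/9$&none\\
\hline\hline
\end{tabular}
\caption{The best exponent $\rho$, and the exact bandwidth range for the kernel of Theorem \ref{upper}.}
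\label{tab}
\end{table}

The fifth row has a Cauchy component and lies outside the conditions of \cite{BDS}. The fourth row shows that the condition $h=o(N^{-1/8})$ must be accompanied by a lower bound on $h$. The simulation in \cite{BDS} uses $h=N^{-1/5}$ for this mixture. With that bandwidth and any fixed Student kernel, Theorem \ref{lower} gives $\sqrt N(\hat I_W-I)\le-cN^{1/14}$ with probability tending to one. The factor $N^{1/14}$ is only about $2.2$ at the simulated size $N=50{,}000$, so this does not conflict with the numerical results there.

Finally, we show that the lower bound needs both monotonicity and some form of tail separation.

\begin{theorem}
Let $d=1$, let $f_1$ be the density of $t(1,0,1)$, and put
$$W(t)=\I(t\le h)+\frac bn\,\I(r<t\le e^N),\qquad h=N^{-1/7},\qquad b=N^{5/14}.$$
Then $\hat I_W-\bar I=O_P(N^{-4/7})$, and so (\ref{clt}) holds although $\alpha_1=2<7/3$, in each of the following cases.
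\begin{itemize}
\item[(i)] $f_0$ is the density of $t(1,0,3)$, $r=N^{2/3}$ and $n=N^{1/3}$. The tails are separated, but $W$ is not monotone.
\item[(ii)] $f_0$ is the density of $t(1,2,1)$, $r=0$ and $n=N$. Here $W$ is monotone, but the tails are not separated.
\end{itemize}
\end{theorem}

\begin{proof}
The cutoff $e^N$ only makes the kernel integrable. It has no effect with probability tending to one, so we remove it. In both cases $g_0\asymp g_1\asymp\jy^{-2}$, and $|\eta_1(y)-\eta_\infty|\le C/\jy$ for a constant $\eta_\infty$. In case (ii), $\eta_\infty=p_1$.

Condition on $Y_k=y$ and put $\lambda=Nh\jy^{-2}$. The means of $T_{k0}$ and $T_{k1}$ are comparable and at least $c(\lambda+b)$. Their summands are at most $1+b/n$. Let $\mathcal E_k$ be the event that both are within a factor $2$ of their means. The Chernoff bound gives $\Pb(\mathcal E_k^c)\le C\exp(-cN^{1/3})$. On $\mathcal E_k$, $\hat\eta_{k1}$ is bounded away from $0$ and $1$, so
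$$J_k\le C(\hat\eta_{k1}-\eta_{k1})^2\le C\min\Big\{1,\frac{U^2}{(\lambda+b)^2}\Big\},\qquad U=\sum_{j\ne k}W(|y-Y_j|)\{X_j-\eta_1(y)\}.$$
The region $|y|>N^{2/3}/2$ contributes $O(N^{-2/3})$ to $\mathcal J$.

For the remaining $y$, the first term of $W$ contributes $O(\lambda h^2)$ to $\E U$, by Taylor's formula. The second contributes $O(b/\jy)$. In case (i), this is because it involves an expected number $O(n)$ of observations, all with $|Y_j|\ge|y|$. In case (ii), it is because $\E X_j=\eta_\infty$. Also $\operatorname{var}U\le C(\lambda+b^2/n)$.

Put $R=(Nh/b)^{1/2}=N^{1/4}$, so that $\lambda/b=R^2/\jy^2$. Integrating against $f$, separately over $|y|\le R$ and $|y|>R$, gives
$$\mathcal J\le C\Big(h^4+R^{-3}+\frac R{Nh}+\frac1{nR}+N^{-2/3}\Big)\le CN^{-4/7}.$$
Lemma \ref{reduce} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDS} A. Beknazaryan, X. Dang and H. Sang. On mutual information estimation for mixed-pair random variables. arXiv:1812.10741, 2018.
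\bibitem{BS} T. B. Berrett and R. J. Samworth. Efficient functional estimation and the super-oracle phenomenon. \emph{Ann. Statist.} 51 (2023), 668--690.
\bibitem{Gao} W. Gao, S. Kannan, S. Oh and P. Viswanath. Estimating mutual information for discrete-continuous mixtures. \emph{Advances in Neural Information Processing Systems} 30, 2017.
\bibitem{Hall} P. Hall. On Kullback--Leibler loss and density estimation. \emph{Ann. Statist.} 15 (1987), 1491--1519.
\bibitem{HM} P. Hall and S. C. Morton. On the estimation of entropy. \emph{Ann. Inst. Statist. Math.} 45 (1993), 69--88.
\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11 (1983), 286--295.
\bibitem{Joe} H. Joe. Estimation of entropy and other functionals of a multivariate density. \emph{Ann. Inst. Statist. Math.} 41 (1989), 683--697.
\bibitem{Kor} P. P. Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, Delhi, 1960.
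\bibitem{MSH} K. R. Moon, K. Sricharan and A. O. Hero. Ensemble estimation of generalized mutual information with applications to genomics. \emph{IEEE Trans. Inform. Theory} 67 (2021), 5963--5996.
\bibitem{Stone} C. J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5 (1977), 595--620.
\bibitem{vdG} S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. \emph{Ann. Statist.} 21 (1993), 14--44.
\end{thebibliography}

\end{document}
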